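# HOW MUCH DO REPEATED STATES REVEAL? OPTIMAL AUC WIDTHS FOR PARTLY REPEATED POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When responses are released as the means of $m$ equal-sized bags, grouping adjacent score ranks determines a model's AUC to within about $1/m$. Rows that repeat an observable state share a response probability, so placing them in different bags can narrow this interval. Real pools, however, mix repeated states with singletons. We ask what a given amount of repetition is worth under the best design, as bag count and capacity grow. At singleton share $\sigma$ and prevalence $\pi\le1/2$, every pool whose states have distinct scores admits worst-case width at most $(\Gamma+o(1))/m$. Here $\Gamma=\sigma/\{4\pi(1-\pi)\}$ for $\sigma\le2\pi$, and $\Gamma=(1-\pi/\sigma)/(1-\pi)$ otherwise. The constant is optimal for evenly mixed pools, even if the probability of every repeated state is disclosed. For these pools we also find the optimal constant at a flat reference world, for every distribution of multiplicities. At low prevalence it is attained using control bags that contain no singletons. With singletons and pairs, one design can be asymptotically optimal for both objectives, at every singleton share, exactly when prevalence lies between $1/3$ and $2/3$.

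## 1 INTRODUCTION

A bag mean does not say which members of the bag carry its response probability. An evaluator who sees only such means can therefore place the area under the ROC curve (AUC) only in an interval. Anonymous (2026) proposes choosing the bags to minimise the width of this interval. For separate row probabilities, distinct scores and integer budgets, that paper proves that adjacent-rank bags have width $1/m$. They are optimal both in the worst case and at the flat world, where all probabilities are equal.

The same paper observes that repeated states couple the bags, but its evidence on the size of this effect is divided. Search reduces width by 50–88% on small blocks in which every state occurs twice. On a full census window, where about 74% of rows belong to repeated states, the reduction is below 5%. This could reflect the limited search, or an obstruction created by the remaining singletons.

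We therefore ask: **if only part of a pool is repeated, how much AUC ambiguity must remain?** Singletons keep the width at order $1/m$, so the answer is a leading constant. Repeated rows affect it in two ways. They fill capacity, which lets each bag hold fewer singletons. Their unknown probabilities also hide how much of a bag's mass belongs to its singletons.

Our contributions are the following.

- We determine the exact range of the minimax constant over pools with a given singleton share. The upper bound holds for arbitrary multiplicities and arbitrary placement of the repeated states along the ranking (Theorem 3).
- We determine the flat-world constant for evenly mixed pools, with matching constructions and lower bounds (Theorem 6).
- We locate prevalence thresholds at which the two constants separate, and prove that no design is then optimal for both objectives (Corollary 7 and Proposition 8).

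## 2 RELATED WORK

**Bag design for evaluation.** The closest work is Anonymous (2026), from which we take the model, the two objectives and the affine form of AUC. For repeated states it gives linear programs for a fixed partition, local search, and enumeration up to sixteen rows. We optimise over all partitions of growing pools. Training-oriented curation has different objectives (Chen et al., 2023; Javanmard et al., 2024).

**Partial identification of performance.** Polo et al. (2024) bound metrics from given marginals. Cormode & Markov (2023) bound AUC error from score histograms, and Xu & Tan (2026) obtain sharp intervals for ordered bins under a within-bin information budget. These analyses do not tie one probability to several bags.

**Rounding and dependence.** Our construction borrows three tools. Randomly shifted grids have uniform rounding errors, as in dithered quantisation (Schuchman, 1964). Uniform variables can be coupled to have constant sum (Gaffke & Rüschendorf, 1981), a property called complete mixability (Wang & Wang, 2011). Dense sets of integers contain long arithmetic progressions (Szemerédi, 1975). Cancelling rounding errors also underlies correlated quantisation (Suresh et al., 2022), and combining overlapping measurements is classical in weighing designs (Hotelling, 1944). In our setting each row is used once and every bag must be exactly full.

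## 3 PROBLEM FORMULATION

**3.1 Pools and Widths.** A pool has $N=mn$ rows, listed by increasing score. State $a$ has $r_a$ rows, which share a score and a probability $u_a\in[0,1]$. Different states have different scores. A state with $r_a=1$ is a *singleton*. Row $i$ has *seat* $z_i=(i-\frac12)/n\in[0,m]$, and the *position* $x_a$ of a state is the mean of its seats.

A world $u$ has prevalence $\pi=N^{-1}\sum_a r_au_a$. Replacing $u$ by $1-u$ preserves widths, so we fix $0<\pi\le\frac12$ and write
$$v=\pi(1-\pi),\qquad \beta=\tfrac12-\pi.$$
Proposition 1 of Anonymous (2026) states, in this notation, that
$$\mathrm{AUC}(u)=\frac12+\frac1{2Nv}\sum_a r_au_a\Big(\frac{2x_a}{m}-1\Big).$$
A balanced partition $B$ has $m$ bags of $n$ rows. A world is compatible with a reference world $u^0$ if it has the same bag means. The sharp width $\mathsf W(B\mid u^0)$ is the range of AUC over compatible worlds, so
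$$vm\,\mathsf W(B\mid u^0)=\max_{u,u'\text{ compatible}}\ \frac1N\sum_a r_ax_a(u_a-u'_a).\tag{1}$$
The two optimal widths are
$$\mathsf W_{\rm mm}=\min_B\sup_{u^0}\mathsf W(B\mid u^0),\qquad \mathsf W_{\rm flat}=\min_B\mathsf W(B\mid\pi\mathbf 1),$$
where the supremum is over worlds of prevalence $\pi$.

**3.2 Growing Pools.** We consider sequences of pools with $m,n\to\infty$, at any relative rate. The share of rows that are singletons tends to $\sigma$.

A sequence is *evenly mixed* if there are shares $\tau_1=\sigma,\tau_2,\tau_3,\dots$ summing to one such that, for every fixed $r$ and $h>0$,
$$\sum_I\big|N_r(I)-\tau_rn|I|\big|=o(N).$$
The sum runs over consecutive intervals of length $h$ in $[0,m]$, and $N_r(I)$ counts the rows of $r$-fold states seated in $I$. Repeating a fixed pattern of multiplicities gives an example. On evenly mixed pools, adjacent-rank grouping has width $(1+o(1))/m$ under both objectives (Appendix A.2), so the constant to beat is one.

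## 4 THE MINIMAX WIDTH

We first bound the width of a fixed design, then state the optimum and the constructions that attain it. Proofs appear in Appendix A.

**4.1 Bounds for a Fixed Design.** Give bag $j$ a real *level* $y_j$ and a real *margin* $t_j$. A *packet* is a set of rows of one state $a$ whose seats average to $x_a$. A whole state is an example. For a packet $P$, let $y_P$ and $t_P$ be the average level and margin of its rows. Its *residual* is $e_P=x_a-y_P$. Define
$$L(e,t)=(e-t)_++(-e-t)_++2\pi t.$$
This function is nonnegative, convex and Lipschitz.

**Proposition 1** (Level certificate). *For any levels, margins and division of the rows into packets,*
$$vm\,\mathsf W(B\mid\pi\mathbf 1)\le\frac1N\sum_P|P|\,L(e_P,t_P).\tag{2}$$
*If all margins are equal, the bound holds at every reference world of prevalence $\pi$.*

For a lower bound, let $nk_j$ be the number of singletons in bag $j$.

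**Proposition 2** (Singleton ambiguity). *Let $\kappa=1$, or let $\kappa=\sigma>0$ if the pools are evenly mixed. Suppose some world compatible with $u^0$ gives the singletons of bag $j$ total mass $nb_j$. Then, uniformly over partitions and worlds,*
$$vm\,\mathsf W(B\mid u^0)\ge\frac1{\kappa m}\sum_j b_j(k_j-b_j)-o(1).\tag{3}$$

**4.2 The Optimal Constant.** Put $q=\min\{\frac12,\pi/\sigma\}$, with $q=\frac12$ at $\sigma=0$, and define
$$\Gamma=\frac{\sigma q(1-q)}{v}=\begin{cases}\dfrac{\sigma}{4\pi(1-\pi)},&\sigma\le2\pi,\\[2mm]\dfrac{1-\pi/\sigma}{1-\pi},&\sigma\ge2\pi.\end{cases}$$

**Theorem 3** (Minimax value of repetition). *Every sequence of pools satisfies*
$$\sigma\Gamma\le\liminf m\mathsf W_{\rm mm}\le\limsup m\mathsf W_{\rm mm}\le\Gamma.$$
*Every evenly mixed sequence satisfies $m\mathsf W_{\rm mm}\to\Gamma$. The lower constant $\sigma\Gamma$ is also best possible.*

At prevalence one half, the guarantee is simply $\sigma/m$: each percent of repeated rows removes one percent of the width. At any prevalence, width $o(1/m)$ is attainable exactly when the singleton share vanishes.

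The lower bound compares worlds that agree on every repeated state. For evenly mixed pools, disclosing those probabilities would therefore not improve the constant. Two copies of each repeated state are also as good as any larger number.

**4.3 Exchanges and Control Bags.** The upper bound keeps singletons near their ranks and makes the residuals of repeated states negligible. We use two mechanisms.

The first exchanges rows among random cells. Fix $\theta\in(0,1]$ and $w,w'>0$, and cut the line into blocks $[kD,(k+1)D)$. Independently, declare each block *open* with probability $\theta$ and *closed* otherwise. Lay a uniformly shifted grid over each block, with spacing $w$ if it is open and $w'$ if it is closed. A *cell* is the intersection of a block with one of its grid intervals. Its level is the midpoint of the uncut grid interval. A row's *home* is the cell containing its seat.

**Lemma 4** (Exchange). *There is an integer $D=D(m,n)\to\infty$, with $D=o(m)$, for which the following holds. Fix disjoint packets of size two or three, each with seats spanning at most $D$. Once the cells are drawn, the rows of these packets can be assigned to cells so that*
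$$\mathbb E\sum_P|P||e_P|=o(N),\qquad \mathbb E\sum_{c}\big|R_c-\theta^{-1}\mathbf 1\{c\text{ open}\}H_c\big|=o(N).$$
*Here $R_c$ counts the rows assigned to cell $c$, and $H_c$ counts the rows of these packets whose home is $c$.*

Approximate balance is not enough, because moving just $n$ rows across the ranking can cost as much as the whole width. The second mechanism restores exact balance. A packet fills vacant places with all but one of its rows. Its last row goes to a *control bag*, whose level cancels the error.

Call a family of points *diffuse* if, for some constant $C$ and every fixed interval $J$, at most $(C|J|+o(1))N$ of them lie in $mJ$.

**Lemma 5** (Completion). *Suppose the rows form three classes:*

- *rows already placed in bags of at most $n$ rows, with given levels;*
- *$o(N)$ loose rows, each requesting a level;*
- *a reserve of packets with sizes in a fixed set $\{2,\dots,R\}$.*

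*Suppose all these levels lie in $[-O(1),m+O(1)]$, and that the levels of the vacant places and the positions of the reserve packets are diffuse. Suppose also that $\sum_{\rm reserve}(|P|-1)$ exceeds the number of vacant places by at least $cN$, for a fixed $c>0$. Then, along a subsequence, the placement extends to a balanced partition with levels such that:*

1. *The loose rows miss their requested levels by $o(N)$ in total, and $\sum_{\rm reserve}|P||e_P|=o(N)$.*
2. *All but $o(N)$ reserve packets have exactly one row in a control bag. Each control bag is new and holds only rows of reserve packets of a single size.*

## 5 THE FLAT WORLD AND A PREVALENCE TRANSITION

**5.1 The Optimal Constant.** Exchanges remove the AUC ambiguity within repeated states. They still allow mass to move from repeated states to singletons without changing any mean. At low prevalence this can greatly enlarge $b_j$ in (3). A control bag blocks the movement by measuring repeated mass separately, but it leaves fewer bags for the singletons. The next theorem resolves this trade-off. For $0\le\mu\le v$, let
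$$\alpha(\mu)=\Big(\tfrac12-\sqrt{\tfrac14-\mu}\Big)^2,\qquad \gamma(\mu)=\big(\sqrt v-\sqrt{v-\mu}\big)^2.$$

**Theorem 6** (Flat-world value of repetition). *For evenly mixed pools with $0<\sigma<1$, we have $m\mathsf W_{\rm flat}\to\Lambda$, where*
$$\Lambda=\frac1{v\sigma}\max_{0\le\mu\le v}\Big[\mu\sigma-\sum_{r\ge2}\tau_r\max\Big\{\alpha(\mu),\Big(1-\frac1r\Big)\gamma(\mu)\Big\}\Big].\tag{4}$$

The inner maximum chooses between the two mechanisms. Exchange uses all $r$ rows as filler, at value $\alpha$ each. Control uses only $r-1$, at the higher value $\gamma$. An asymptotically optimal design thus controls the states above a multiplicity threshold and exchanges those below it.

**5.2 When the Objectives Separate.** The formula simplifies at both ends of the prevalence range.

**Corollary 7** (Thresholds). *Under the assumptions of Theorem 6, let $r$ range over the multiplicities $r\ge2$ with $\tau_r>0$.*

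1. *If $r(1-2\pi)\le1-\pi$ for all such $r$, then $\Lambda=\Gamma$.*
2. *If $r(1-2\pi)^2\ge1$ for all such $r$, then $\Lambda=\sigma/(1-\sum_{r\ge2}\tau_r/r)$.*
3. *For singletons and pairs, $\Lambda=\Gamma$ for every $\sigma\in(0,1)$ if and only if $\pi\ge\frac13$. For $\pi\le(2-\sqrt2)/4$, we have $\Lambda=2\sigma/(1+\sigma)$.*

Unequal constants would still permit one design to attain both. The following result excludes this.

**Proposition 8** (Rigidity of minimax designs). *Under the assumptions of Theorem 6, suppose $B$ has worst-case width $(\Gamma+o(1))/m$. Then $m^{-1}\sum_j(k_j-\sigma)^2\to0$, and the flat-world width of $B$ is also $(\Gamma+o(1))/m$. One sequence of designs is therefore asymptotically optimal for both objectives if and only if $\Lambda=\Gamma$.*

## 6 NUMERICAL VALUES

Table 1 evaluates the formulas. We report no experiments.

Table 1: Limits of $m$ times the width for evenly mixed singletons and pairs, with $\sigma=1/4$.

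| Prevalence | Adjacent ranks | Minimax $\Gamma$ | Flat world $\Lambda$ |
|---|---|---|---|
| 1/2 | 1 | 0.250 | 0.250 |
| 1/3 | 1 | 0.281 | 0.281 |
| 0.1 | 1 | 0.667 | 0.400 |
| 0.01 | 1 | 0.970 | 0.400 |

The ratio $\Gamma/\Lambda$ becomes arbitrarily large when $\pi\ll\sigma\ll1$.

Table 8 of Anonymous (2026) gives $(\sigma,\pi)=(0.2615,0.2407)$ for the first Adult shard, hence $\Gamma\approx0.358$. For the first Criteo shard it gives $(0.9922,0.0325)$, hence $\Gamma\approx0.9997$ and $\sigma\Gamma\approx0.992$. Sufficiently large pools with Adult's proportions thus admit a width about 64% below $1/m$, wherever the repetitions lie. With Criteo's proportions, no design improves the worst case on $1/m$ by even 1%. These limits are not certificates for the finite shards.

## 7 CONCLUSION

The singleton share and the prevalence determine the best AUC guarantee that holds for all large pools. At a flat reference world the multiplicities matter as well, and low prevalence favours spending bags on controls. The agreement between flat-world and minimax design for separate rows can fail as soon as singletons are mixed with pairs.

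The results assume exact population means and growing $m$ and $n$. We give no convergence rate, and the use of Szemerédi's theorem makes Lemma 4 an existence result rather than a practical procedure.

## REFERENCES

Anonymous. Bag design for model evaluation from aggregate labels. Submission to ICLR 2027, 2026.

L. Chen, G. Fu, A. Karbasi, and V. Mirrokni. Learning from aggregated data: Curated bags versus random bags. arXiv:2305.09557, 2023.

G. Cormode and I. Markov. Federated calibration and evaluation of binary classifiers. *Proceedings of the VLDB Endowment*, 16, 2023.

N. Gaffke and L. Rüschendorf. On a class of extremal problems in statistics. *Mathematische Operationsforschung und Statistik, Series Optimization*, 12:123–135, 1981.

H. Hotelling. Some improvements in weighing and other experimental techniques. *Annals of Mathematical Statistics*, 15:297–306, 1944.

A. Javanmard, M. Fahrbach, and V. Mirrokni. PriorBoost: An adaptive algorithm for learning from aggregate responses. In *ICML*, 2024.

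F. M. Polo, S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun. Weak supervision performance evaluation via partial identification. In *NeurIPS*, 2024.

L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12:162–165, 1964.

A. T. Suresh, Z. Sun, J. H. Ro, and F. Yu. Correlated quantization for distributed mean estimation and optimization. arXiv:2203.04925, 2022.

E. Szemerédi. On sets of integers containing no $k$ elements in arithmetic progression. *Acta Arithmetica*, 27:199–245, 1975.

B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102:1344–1360, 2011.

H. Xu and T. Tan. Sharp identification and finite-sample inference for AUC from binned data. arXiv:2611.41458, 2026.

## A PROOFS

Each upper bound on a limit superior starts from a subsequence attaining it, so we may pass to further subsequences. We repeatedly use the following identity, for $U$ uniform on $[-w/2,w/2]$ and $|t|\le w/2$:
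$$\mathbb E L(U,t)=(w/2-t)^2/w+2\pi t.\tag{5}$$

### A.1 Proof of Proposition 1

Let $u,u'$ be compatible with the flat world, and write $u_P$ for the probability of the state containing $P$. Weighting the bag constraints by levels and by margins gives
$$\sum_P|P|y_P(u_P-u'_P)=0,\qquad \sum_P|P|t_P(u_P+u'_P-2\pi)=0.$$
The sum in (1) therefore equals
$$\sum_P|P|\big[(e_P-t_P)u_P+(-e_P-t_P)u'_P+2\pi t_P\big].$$
Each bracket is at most $L(e_P,t_P)$. At another reference world the first identity still holds. With equal margins, the second follows from the prevalence alone. ∎

### A.2 Proof of Proposition 2

Fix $h>0$. In each consecutive interval of length $h$, mark as few singletons as possible so that at most $\kappa hn$ are unmarked. Under either hypothesis, $o(N)$ rows are marked. Let $n\varepsilon_j$ of them lie in bag $j$.

Give each singleton mass $1/n$, and let $X_j:(0,k_j)\to[0,m]$ be the quantile function of the singleton seats in bag $j$. For $s<s'$, counting the singletons between two quantiles gives
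$$s'-s\le\kappa\{X_j(s')-X_j(s)+2h\}+\varepsilon_j.$$
Keep the repeated states fixed, and move each bag's singleton mass either to its highest or to its lowest singletons. Both worlds are compatible. By (1),
$$vm\,\mathsf W\ge\frac1m\sum_j\int_0^{b_j}\{X_j(s+k_j-b_j)-X_j(s)\}\,ds\ge\frac1{\kappa m}\sum_j\{b_j(k_j-b_j)-\varepsilon_j\}-2h.$$
Since $\sum_j\varepsilon_j=o(m)$ and $h$ is arbitrary, (3) follows. ∎

**The adjacent-rank baseline.** In evenly mixed pools, all but $o(N)$ rows have $|x_a-z_i|=o(1)$ and belong to states contained in one adjacent-rank bag. Such states can replace the singletons in the argument above, with $\kappa=1$ and $b_j=\pi k_j$. This gives flat-world width at least $(1-o(1))/m$. For the matching worst-case bound, use (2) with $y_j=j-\frac12$ and $t_j=\beta$, followed by convexity of $L$ and (5).

### A.3 Proof of Lemma 4

It suffices to show that, for fixed $D$ and $\varepsilon>0$, both expectations are at most $\varepsilon N$ once $m,n$ are large, uniformly in the packets. We then take $\varepsilon=1/D$ and let $D$ grow slowly enough. Choose a small $\delta$ with $1/\delta$ an integer, a large integer $Q$, and then a large integer $T$.

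**Bundles.** Round seats down to $\delta\mathbb Z$. A packet's *anchor* is its first rounded seat. Its *shape* is the list of its rounded seats minus the anchor. There are at most $S=S(D,\delta)$ shapes.

Group packets with equal anchor and shape into bundles of $g=\lfloor\delta^2n/S\rfloor$ packets. This leaves at most $gS(m/\delta+1)=O(\delta N)$ packets. Each anchor carries at most $(\delta n+1)/g$ bundles, a number bounded independently of $m,n$.

**Progressions.** Szemerédi's theorem states that, for fixed $K$ and $\eta>0$ and large $M$, every subset of $\{1,\dots,M\}$ of size at least $\eta M$ contains a $K$-term arithmetic progression.

Any $m$ bundles of one shape occupy a fixed positive proportion of the possible anchors. Apply the theorem within a densest residue class of anchor indices modulo $3D/\delta+1$. It yields $T^2$ bundles whose anchors form a progression with difference greater than $3D$. Remove such progressions until fewer than $m$ bundles of each shape remain. The remaining bundles hold at most $Sgm\le\delta^2N$ packets.

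**Weights.** Fix one progression, with packet size $r\in\{2,3\}$. Let $z_{ik}$ be the $k$th rounded seat of its $i$th bundle. Split $[-w/2,w/2]$ into $Q$ equal intervals. Set $\omega_{ik}=0$ if $z_{ik}$ lies in a closed block. Otherwise, let $\omega_{ik}\in\{1,\dots,Q\}$ index the interval containing the cell's level minus $z_{ik}$. Each nonzero value has probability $\theta/Q$. Different bundles of the progression meet different blocks, so the vectors $(\omega_{ik})_k$ are independent over $i$.

There exist $r$ uniform variables on $[-w/2,w/2]$ with sum zero. With $V$ uniform on $[0,1]$ and braces denoting fractional parts, centre and rescale
$$(V,\,1-V)\quad\text{or}\quad\big(V,\ \{V+\tfrac12\},\ \tfrac32-V-\{V+\tfrac12\}\big).$$
Let $\chi$ be the joint law of their interval indices. Define $F=(Q/\theta)^r\chi$ on $\{1,\dots,Q\}^r$, and $F=0$ if any argument is zero. For independent arguments distributed as the $\omega_{ik}$,
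$$\mathbb EF=1,\qquad \mathbb E[F\mid\omega_k]=\theta^{-1}\mathbf 1\{\omega_k\ne0\}.\tag{6}$$

**Assignment.** Let $(c_k)=(-1,1)$ for $r=2$, and $(c_k)=(-3,1,2)$ for $r=3$. These coefficients are distinct and nonzero, and they sum to zero. For $3T<i\le T^2-3T$ and $1\le d\le T$, put
$$F_{id}=F(\omega_{i+c_1d,1},\dots,\omega_{i+c_rd,r}).$$
Request $\lfloor gF_{id}/T\rfloor$ packets from bundle $i$, and send the $k$th row of each to the cell containing $z_{i+c_kd,k}$. Cancel requests in excess of a bundle's $g$ packets. Send the rows of all other packets home, where their residuals are bounded.

Since $\sum_kc_k=0$, the destination points have the same mean as $z_{i1},\dots,z_{ir}$. If $F_{id}>0$, their level offsets are each within $w/Q$ of the coordinates of a vector with sum zero. Every packet sent by a request therefore has $|e_P|\le\delta+w/Q$.

**Loads.** For fixed $i$, each $F_{id}$ shares a bundle with at most $r^2$ of the terms $F_{id'}$. By (6), $T^{-1}\sum_dF_{id}$ has mean one and variance $O_Q(1/T)$. Hence the expected number of cancelled requests, and of unrequested packets in progressions, is $O_Q(T^{-1/2})N+o(N)$.

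For $6T<j\le T^2-6T$, the number of rows requested for $z_{jk}$ is, up to rounding,
$$\frac gT\sum_dF_{j-c_kd,\,d}.$$
Apart from bundle $j$, term $d$ involves the bundles $j+(c_l-c_k)d$ with $l\ne k$. Conditionally on $\omega_{jk}$, each term is thus dependent on at most $r^2$ others. By (6), the displayed quantity has conditional mean $g\theta^{-1}\mathbf 1\{\omega_{jk}\ne0\}$ and conditional variance $O_Q(g^2/T)$.

The excluded end bundles form a proportion $O(1/T)$ and have loads $O_Q(g)$. A seat and its rounded value lie in different cells with probability $O(\delta)$. Summing over progressions, both expectations in the lemma are at most
$$\big(O(\delta)+O(1/Q)+O_Q(T^{-1/2})+o(1)\big)N.$$
Our order of choices makes this at most $\varepsilon N$. ∎

### A.4 Proof of Lemma 5

**Runs and loose rows.** Cut $[0,m]$ into zones of length at most $\sqrt m$, using $\lceil\sqrt m\rceil$ zones. Within each zone, group equal-sized reserve packets positioned there into *runs* of $n$ packets. Only $O(n\sqrt m)$ packets remain. Along a subsequence, each size has either $o(m)$ or $\Omega(m)$ runs. Make the remaining packets, and all packets of the former sizes, loose. Their rows request the position of their state.

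There are now at most $\eta N$ loose rows, for some $\eta\to0$ with $\eta\ge m^{-1/2}$. Cover the range of levels by a grid of spacing $\eta^{-1/2}$. At each grid level, open just enough bags for the loose rows nearest to it, and one further empty bag. The total level error and the number of new vacant places are both $O(\sqrt\eta\,N)=o(N)$.

**Exact counts.** The unplaced rows are exactly those in runs, so their number is divisible by $n$. The same is then true of the placed rows, and hence of the vacant places. The quantity $\sum(|P|-1)$ over packets in runs is also divisible by $n$, and it eventually exceeds the number of vacant places. Open at most $m$ further empty bags, at equally spaced levels in $[0,m]$, to make the two numbers equal. The vacant places remain diffuse.

Sort the vacant places by level and cut the list into consecutive *groups*, creating one group of $(r-1)n$ places for each run of size-$r$ packets. There is an empty bag at every grid level, so each group spans $O(\eta^{-1/2})=o(m)$ in level.

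**Matching runs to groups.** Fix a remaining size $r$ and $0<\varepsilon<1/10$. Represent each run by $\xi=rx/m$, where $x$ is one of its positions. Represent each corresponding group by $\zeta=(r-1)y/m$, where $y$ is one of its levels. There are $\Omega(m)$ of each. By diffuseness, their empirical laws converge along a subsequence to compactly supported laws with bounded densities.

The Riemann–Lebesgue lemma shows that, under these limit laws, every nonzero Fourier coefficient of $\{H\xi\}$ and of $\{H\zeta\}$ tends to zero as $H\to\infty$. Both fractional parts therefore tend to the uniform law. Fix $H$ large enough that, for all large $m$, both empirical distribution functions are within $2\varepsilon$ of the uniform one. Match runs to groups in increasing order of these fractional parts. Matched fractional parts differ by at most $4\varepsilon$.

**Control bags.** Put $r-1$ rows of each packet into the group matched to its run. This fills every vacant place. If those rows receive levels $y^{(1)},\dots,y^{(r-1)}$, the packet has residual zero when its last row receives the level
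$$y^*=rx_a-\sum_{k<r}y^{(k)}.$$
Throughout a run, $y^*/m=\xi-\zeta+o(1)$. All its values $Hy^*/m$ therefore lie within $5\varepsilon$ of the same integer.

Since $|y^*|=O(m)$, the values $y^*$ lie in $O(H)$ disjoint intervals of length $10\varepsilon m/H$. Each interval contains a multiple of $n$ values. Within each interval, sort the last rows by $y^*$ and cut them into control bags. Give each bag the value $y^*$ of one of its rows as its level. The ranges of $y^*$ in these bags have total length $O(\varepsilon m)$. Thus $\sum|P||e_P|=O(\varepsilon N)$, with a constant independent of $H$ and $\varepsilon$.

Do this for every size, and let $\varepsilon\to0$ slowly. Every row is placed and every bag is full, so there are exactly $m$ bags. ∎

### A.5 Proof of Theorem 3

**Lower bounds.** We may assume $\sigma>0$. Let $\sigma_N$ be the actual singleton share and $q_N=\min\{\frac12,\pi/\sigma_N\}$. Give singletons probability $q_N$. Give repeated states, if there are any, probability $(\pi-q_N\sigma_N)/(1-\sigma_N)\in[0,\frac12]$. This world has prevalence $\pi$, and (3) gives
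$$vm\sup_{u^0}\mathsf W(B\mid u^0)\ge\frac{q(1-q)}{\kappa m}\sum_jk_j^2-o(1)\ge\frac{\sigma^2q(1-q)}{\kappa}-o(1).\tag{7}$$
Taking $\kappa=1$ and $\kappa=\sigma$ proves the two lower bounds.

**The target cost.** For the upper bound, use the constant margin $t=\frac12-q$. Suppose singleton residuals are uniform on $[-\frac12,\frac12]$ and all other residuals vanish. By (5), the right side of (2) is then
$$\sigma q^2+\pi(1-2q)=\sigma q(1-q)=v\Gamma,\tag{8}$$
because either $q=\frac12$ or $\pi=\sigma q$. We construct designs that approach this cost.

Take $\theta=w=1$ and $D$ from Lemma 4. Call a state *long* if $r_a>Dn$. There are at most $m/D$ long states. Treat each as one packet and send its rows home. An uncut cell filled by one long state contributes $O(1)$ to that state's sum of seat-minus-level differences. There are $O(m/D)$ other incidences between long states and cells, each contributing $O(n)$. Long states therefore have $\sum|P||e_P|=o(N)$.

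Split every other repeated state into *small packets*. Pair its first row with its last and continue inwards, keeping the middle three rows together if its multiplicity is odd. Along a subsequence, the share of rows in small packets tends to some $c\ge0$.

**The case $c=0$.** Use adjacent-rank bags with levels $j-\frac12$. The estimate for long states applies to these bags too, and small packets contribute $o(N)$. At most $2m/D$ bags mix rows of long states with other rows. The bags that avoid long states hold $(\sigma+o(1))N$ rows, almost all singletons, with evenly spaced seats. Thus (2) is at most (8) plus $o(1)$.

**The case $c>0$.** Fix a large integer $J$. One of $J$ equal subintervals of $[0,m]$, say $I$, wholly contains small packets with at least $(c/J-o(1))N$ rows. Make these packets the reserve. Their positions are diffuse because $D=o(m)$.

Apply Lemma 4 to the other small packets, and send singletons home. Each singleton residual is uniform on $[-\frac12,\frac12]$. By Markov's inequality, both errors in Lemma 4 are $o(N)$ with probability $1-o(1)$. Since $L\ge0$, some such outcome also has singleton cost at most its expectation plus $o(N)$. Fix that outcome.

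An uncut cell inside $[0,m]$ contains exactly $n$ seats, and only $O(m/D)$ other cells meet $[0,m]$. The loads of the cells disjoint from $I$ therefore differ from $n$ by $o(N)$ in total. Turn each into a bag. Make overflow rows loose, each requesting the level of its cell.

Sort the rows assigned to cells meeting $I$ by level, and cut them into bags of $n$, the last possibly incomplete. Give each bag the former level of one of its rows. This changes row levels by at most $N/J+O(n)$ in total.

There are now $o(N)$ vacant places and $o(N)$ loose rows. The reserve has $\sum(|P|-1)\ge(c/(2J)-o(1))N$, so Lemma 5 completes the partition. Because $L$ is Lipschitz, (2) is at most $v\Gamma+O(1/J)+o(1)$. Letting $J\to\infty$ proves the upper bound.

**Sharpness of $\sigma\Gamma$.** The two bounds coincide for $\sigma\in\{0,1\}$, so let $0<\sigma<1$. Put the singletons at the lowest ranks and give every other state multiplicity $r$. Choose
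$$\frac{\sigma}{1-(1-\sigma)/r}<w<1.$$
Place consecutive groups of $\lfloor wn\rfloor$ singletons in bags with midpoint levels. This leaves $(\sigma/w-\sigma+o(1))N$ vacant places, and $\sigma/w-\sigma<(1-\sigma)(1-1/r)$. Lemma 5 therefore applies with all repeated states in reserve. With constant margin $w(\frac12-q)$, equations (2) and (5) give $\limsup m\mathsf W_{\rm mm}\le w\Gamma$. For large $r$, we can take $w$ arbitrarily close to $\sigma$. ∎

### A.6 Proof of Theorem 6: Lower Bound

Fix $B$, and let $A_{ja}$ count the rows of a repeated state $a$ in bag $j$. Let $V$ be the maximum of $m^{-1}\sum_jb_j(k_j-b_j)$ over $b_j\in[0,k_j]$ and $u_a\in[0,1]$, subject to
$$b_j-\pi k_j+\frac1n\sum_{a\text{ repeated}}A_{ja}(u_a-\pi)=0\quad\text{for all }j.$$
Proposition 2 gives $vm\,\mathsf W(B\mid\pi\mathbf 1)\ge V/\sigma-o(1)$.

This is a feasible concave quadratic program over a polytope, so strong duality holds with attained multipliers. Writing them as $2t_j$,
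$$V=\frac1m\sum_jC(k_j,t_j)+\frac1N\sum_{a\text{ repeated}}r_a\ell(\bar t_a).\tag{9}$$
Here $\bar t_a$ averages $t_j$ over the rows of $a$, $\ell(t)=|t|-2\beta t\ge0$, and
$$C(k,t)=\max_{0\le b\le k}\{b(k-b)-2t(b-\pi k)\}=\begin{cases}k^2/4+t^2-2\beta kt,&k\ge2|t|,\\ k\ell(t),&k\le2|t|.\end{cases}$$

Fix $\mu\in[0,v]$, and define
$$\varrho(t)=\sqrt{(t-\beta)^2+v-\mu},\qquad f(t)=\tfrac12-\mu-2\beta t-\varrho(t).$$

**An inequality for each bag.** We claim that
$$C(k,t)\ge\mu k-(1-k)f(t)_+\qquad(0\le k\le1,\ t\in\mathbb R).\tag{10}$$
For $k\ge2|t|$, expanding with $\beta^2+v=\frac14$ gives
$$C(k,t)-\mu k+(1-k)f(t)=\Big(\varrho(t)-\frac{1-k}2\Big)^2\ge0.$$
Now let $k<2|t|$. The claim is immediate if $\ell(t)\ge\mu$. Otherwise $2\pi|t|\le\ell(t)<v$, so $k_0=2|t|<1$. The case already proved, applied at $k_0$, gives
$$f(t)\ge(\mu-\ell(t))\frac{k_0}{1-k_0}\ge(\mu-\ell(t))\frac{k}{1-k}.$$
This proves (10).

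**An inequality for each state.** For any $t_1,\dots,t_r$ with mean $\bar t$, we claim that
$$\frac1r\sum_{i=1}^rf(t_i)_+-\ell(\bar t)\le\max\{\alpha(\mu),(1-1/r)\gamma(\mu)\}.\tag{11}$$
The function $f$ is concave, $f(0)=\alpha(\mu)$, and $\varrho$ is 1-Lipschitz. Hence $f(t)\le\alpha(\mu)+\ell(t)$. If every $f(t_i)$ is nonnegative, Jensen's inequality bounds the left side of (11) by $\alpha(\mu)$.

Otherwise one term of the sum vanishes. Since $4\beta^2+4v=1$, Cauchy–Schwarz gives
$$\varrho(t)\ge-2\beta(t-\beta)+2\sqrt{v(v-\mu)}.$$
It follows that $f\le2v-\mu-2\sqrt{v(v-\mu)}=\gamma(\mu)$. The left side of (11) is then at most $(1-1/r)\gamma(\mu)$.

**Summation.** Insert (10) into (9). Bag $j$ has $n(1-k_j)$ repeated rows, so the terms $(1-k_j)f(t_j)_+$ can be regrouped by state. Applying (11) yields
$$V\ge\mu\sigma-\sum_{r\ge2}\tau_r\max\{\alpha(\mu),(1-1/r)\gamma(\mu)\}-o(1).$$
The error is uniform in $B$, because the multiplicity shares converge to $(\tau_r)$ in $\ell^1$. Maximising over $\mu$ gives $\liminf m\mathsf W_{\rm flat}\ge\Lambda$. ∎

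### A.7 Proof of Theorem 6: Upper Bound

**Choosing the mixture.** Let $\lambda_r\in[0,1]$ be the proportion of $r$-fold states to be controlled, and put
$$p=\sum_{r\ge2}(1-\lambda_r)\tau_r,\qquad p'=\sum_{r\ge2}\lambda_r(1-1/r)\tau_r.$$
The possible pairs $(p,p')$ form a compact convex set. The function $\mu\sigma-p\alpha(\mu)-p'\gamma(\mu)$ is continuous, affine in $(p,p')$ and concave in $\mu$. The minimax theorem therefore provides $(\lambda_r)$ such that
$$\max_{0\le\mu\le v}\{\mu\sigma-p\alpha(\mu)-p'\gamma(\mu)\}=v\sigma\Lambda.$$
We claim that there are $s,s'\ge0$ with $s+s'=\sigma$ and
$$\Phi:=\frac{s^2}{4(s+p)}+\frac{vs'^2}{s'+p'}\le v\sigma\Lambda,\tag{12}$$
where $0/0=0$.

For $\mu<v$, put $k=1-\sqrt{1-4\mu}$ and $k'=1-\sqrt{1-\mu/v}$. Set $s(\mu)=pk/(1-k)$ and $s'(\mu)=p'k'/(1-k')$. Since $\alpha=k^2/4$ and $\gamma=vk'^2$, these values satisfy
$$\frac{s^2}{4(s+p)}=\mu s-p\alpha(\mu),\qquad\frac{vs'^2}{s'+p'}=\mu s'-p'\gamma(\mu).\tag{13}$$
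The sum $s(\mu)+s'(\mu)$ increases continuously from zero. If it reaches $\sigma$ at some $\mu<v$, adding the two identities proves (12). Otherwise $p'=0$. In that case take $s=\lim_{\mu\uparrow v}s(\mu)$ and $s'=\sigma-s$. Both identities in (13) then hold at $\mu=v$, which again proves (12).

By continuity, an arbitrarily small increase in $\Phi$ lets us assume that $s,s',p'>0$ and that only finitely many $\lambda_r$ are nonzero. Fix $0<p''<p'$, and set
$$\theta=\frac s\sigma,\qquad w=\frac{\theta}{s+p},\qquad w'=\frac{1-\theta}{s'+p''}.$$

**Building the bags.** Reserve the $k$th $r$-fold state, in rank order, whenever $\lfloor\lambda_rk\rfloor>\lfloor\lambda_r(k-1)\rfloor$. Each reserved state is one packet. The reserve is diffuse and has $\sum(|P|-1)=(p'+o(1))N$. The other repeated rows are evenly spread with density $p$.

Long states now hold only $o(N)$ rows. Send these rows and the singletons home. Split the remaining unreserved states into small packets and apply Lemma 4. Fix an outcome in which both errors are $o(N)$ and the open blocks have total length $(\theta+o(1))m$.

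Approximate cells by intervals of length $h$, use even mixing, and let $h\to0$. Up to a total error of $o(N)$ rows:

- An uncut open cell holds $(\sigma+p/\theta)wn=n$ rows.
- An uncut closed cell holds $\sigma w'n=ns'/(s'+p'')$ rows, all singletons.

The same approximation shows that singleton residuals are asymptotically uniform within each type of cell.

Turn the cells into bags and make the $o(N)$ overflow rows loose. There are $(s'+p''+o(1))m$ closed cells, so they have $(p''+o(1))N$ vacant places. Open cells have $o(N)$. The vacant places are diffuse and $p''<p'$, so Lemma 5 completes the partition.

**Certifying the width.** Give open-cell bags margin $0$. Give all other non-control bags margin $t'=\beta w'$. Give control bags for $r$-fold states margin $-(r-1)t'$. All margins are bounded.

Apart from packets holding $o(N)$ rows, each exchanged packet lies in open-cell bags, and each reserved state has margins summing to zero. Their residuals satisfy $\sum|P||e_P|=o(N)$. Since $L(0,0)=0$, repeated rows contribute $o(1)$ to (2).

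By (5), singletons cost $w/4$ on average in open cells and $vw'$ in closed cells. These singletons form shares $s$ and $s'$ of all rows. Therefore
$$vm\,\mathsf W(B\mid\pi\mathbf 1)\le\frac1\sigma\Big[\frac{s^2}{4(s+p)}+\frac{vs'^2}{s'+p''}\Big]+o(1).$$
Let $p''\uparrow p'$, remove the perturbation, and apply (12). ∎

### A.8 Proof of Corollary 7

For $0<\mu\le v$,
$$\sqrt{\frac{\alpha(\mu)}{\gamma(\mu)}}=\frac{\sqrt v+\sqrt{v-\mu}}{\frac12+\sqrt{\frac14-\mu}}.$$
The logarithmic derivative of $\sqrt c+\sqrt{c-\mu}$ with respect to $\mu$ increases with $c$. As $v\le\frac14$, the ratio is nonincreasing in $\mu$. Its endpoint values give
$$\frac{\pi}{1-\pi}\le\frac{\alpha(\mu)}{\gamma(\mu)}\le4v.$$

Under the first hypothesis, $1-1/r\le\pi/(1-\pi)$, so every inner maximum in (4) equals $\alpha$. Substitute $\mu=k(2-k)/4$ with $0\le k\le2\pi$. The bracket becomes $(2k\sigma-k^2)/4$, whose maximum is $\sigma^2q(1-q)$. Thus $\Lambda=\Gamma$.

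Under the second hypothesis, $1-1/r\ge4v$, so every inner maximum equals $(1-1/r)\gamma$. Substitute $\mu=vk(2-k)$ with $0\le k\le1$. The bracket becomes $v\{2k\sigma-k^2(1-\sum_{r\ge2}\tau_r/r)\}$, and maximising gives the stated value. Without that hypothesis, this value is still an upper bound on $\Lambda$.

For pairs, the two hypotheses read $\pi\ge\frac13$ and $\pi\le(2-\sqrt2)/4$. If $\pi<\frac13$, choose $\max\{2\pi,\pi/(1-2\pi)\}<\sigma<1$. Then
$$\Lambda\le1-\frac{1-\sigma}{1+\sigma}<1-\frac{\pi(1-\sigma)}{(1-\pi)\sigma}=\Gamma.\qquad∎$$

### A.9 Proof of Proposition 8

The first inequality in (7), with $\kappa=\sigma$, forces $m^{-1}\sum_jk_j^2\le\sigma^2+o(1)$. The mean of the $k_j$ tends to $\sigma$, which proves the first claim.

Choose $\varepsilon_N\to0$ such that all but $o(m)$ bags are *typical*, meaning $|k_j-\sigma|\le\varepsilon_N$. For every fixed $R$, the states that meet an atypical bag hold at most $R\cdot o(N)+(\sum_{r>R}\tau_r+o(1))N$ rows. They therefore hold $o(N)$ rows.

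Start from the flat world. Lower each repeated state that meets only typical bags to probability
$$\pi'=\frac{\pi-q\sigma}{1-\sigma}\in[0,\pi].$$
If bag $j$ has $nd_j$ lowered rows, its mean is restored by the singleton budget $b_j=\pi k_j+(\pi-\pi')d_j$. In an atypical bag, $d_j=0$. In a typical bag, $d_j\le1-k_j$ gives $0\le b_j\le q\sigma+o(1)<k_j$. All budgets are thus feasible.

Since $\sum_j(1-k_j-d_j)=o(m)$, we have $m^{-1}\sum_j|b_j-q\sigma|\to0$. Proposition 2 gives $m\mathsf W(B\mid\pi\mathbf 1)\ge\Gamma-o(1)$. The reverse inequality holds because flat-world width is at most worst-case width. The final claim follows from Theorems 3 and 6. ∎
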